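# LTL Parameter Synthesis with Unbounded Parameters up to Clock Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact parameter synthesis for parametric timed automata is undecidable, and the terminating methods for arbitrary automata require bounds on the parameters. We show that the bounds can be traded for an arbitrarily small, prescribed tolerance in the clock rates. Given an LTL property and drift factors $\lambda<\mu$, we compute a semialgebraic set of real valuations that are all correct under drift $\lambda$ and that include every valuation correct under drift $\mu$. The result holds for any number of clocks and parameters, provided that guards are diagonal-free and rates are non-negative. It thus covers stopwatches and parametric rates. The corresponding promise version of the emptiness problem is PSPACE-complete. For parametric timed automata the set can be chosen to be a finite union of polyhedra, and if some integer valuation tolerates drift $\mu$, then an exponentially bounded one tolerates drift $\lambda$. The problem becomes undecidable if $\lambda=\mu$ or if negative rates are allowed.

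## 1 Introduction

Model checking determines whether all behaviours of a system meet a specification, often written in Linear Temporal Logic (LTL). For real-time systems the usual model is the timed automaton [1]. Systems with preemption also need stopwatches, that is, clocks that can be paused.

During design, the timing constants are often unknown. They are then treated as parameters, and the task is to synthesise the values that make the system correct. Since this task is undecidable, Bezděk, Beneš, Barnat and Černá [6] solve LTL synthesis for integer parameters within bounds supplied by the designer. A negative answer of their algorithm says nothing about values outside the bounds. No computable choice of bounds can repair this, as it would decide the unbounded problem.

Physical clocks, however, drift, and a valuation that needs perfect clocks cannot be implemented. We show that once the designer names a drift to be tolerated, however small, sufficient bounds can be computed. In fact the whole unbounded real parameter space can then be classified.

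**Related Work.** The existence of a valuation under which a location is reachable is undecidable [2], even with only strict guards [11], and even with two clocks and two integer parameters [24]. The known decidable cases restrict the automaton. They include one parametric clock with integer parameters [5], two parametric clocks with one parameter in discrete time [14], and L/U automata [17, 7]; see the survey [3]. For general automata with bounded parameters, the algorithms of [18, 6] find the correct integer valuations, and those of [4] find dense sets containing them.

Clock drift in automata without parameters was studied by Puri [20] and De Wulf et al. [10]. With stopwatches, reachability is undecidable even without parameters [15], and reachability in rectangular automata stays undecidable under a topological notion of robustness [16]. Brihaye et al. [8] obtain decidability for non-negative rates by bounding time. Fränzle [13] and Ratschan [21] verify robustly safe hybrid systems on bounded state spaces. Our guarantee is of the same kind as theirs, but boundedness is not available: the ratios between timing constants are arbitrary, so no single grid serves all valuations.

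Our proofs use several classical ideas. These are the decomposition of walks into cycles from Parikh's theorem, pumping between marks as for Prompt-LTL [19], and the replacement of a vector by a small one satisfying the same small inequalities [12]. Colcombet and Daviaud [9] earlier used a multiplicative gap to overcome undecidability for distance automata.

**Contribution.** We consider automata with diagonal-free affine guards and non-negative rates, and two rational drift factors $1\le\lambda<\mu$. We compute a set lying between the valuations that are correct under drift $\mu$ and those correct under drift $\lambda$ (Theorem 4.1). We show that the associated promise problem is PSPACE-complete (Theorem 4.2), like LTL model checking of finite graphs. To our knowledge, this is the first terminating synthesis method with a completeness guarantee that restricts neither the number of clocks, nor the use or range of the parameters, nor time.

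For parametric timed automata we obtain a polyhedral answer and exponential parameter bounds (Theorem 5.2). With these bounds, bounded integer synthesis finds a correct valuation whenever any integer valuation tolerates the given drift. Finally, we show that stopwatches require non-linear answers and doubly exponential bounds, and that neither the gap nor the sign condition can be removed (Theorem 6.1).

**Outline.** Section 2 states the problem. Section 3 gives a symbolic semantics and its finite abstraction, and Section 4 the synthesis algorithm. Section 5 treats parametric timed automata, Section 6 gives the negative results, and Section 7 concludes. The longer proofs are in the appendices.

## 2 Preliminaries and Problem Statement

Let $P$ be a finite set of parameters and $X$ a finite set of clocks. An *expression* is an affine function of the parameters with integer coefficients. A *valuation* is any $v\in\mathbb R^P$. A *guard* is a conjunction of constraints $x\sim E$, where $x\in X$, $E$ is an expression and ${\sim}\in\{<,\le,\ge,>\}$. These are the simple guards of [6].

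**Definition 2.1 (PMA).** A *parametric monotone automaton* is a tuple $M=(L,l_0,X,P,\Delta,\mathit{Inv},r^-,r^+)$, where

- $L$ is a finite set of locations, labelled by atomic propositions, and $l_0\in L$ is initial,
- $\Delta$ is a finite set of transitions, each with a source, a guard, a set of clocks to reset and a target,
- $\mathit{Inv}$ assigns a guard to each location, and
- $r^-$ and $r^+$ assign expressions, the *rate bounds*, to each pair of a location and a clock.

A valuation is *admissible* if it makes $0\le r^-\le r^+$ hold everywhere. We call $M$ a *stopwatch automaton* if always $r^-=r^+\in\{0,1\}$, and a *parametric timed automaton* (PTA) if always $r^-=r^+=1$.

**Definition 2.2 (Semantics with drift).** Fix an admissible valuation and $\lambda\ge1$. A state is a location together with clock values satisfying its invariant. The initial state is $(l_0,\mathbf 0)$.

- A *delay* $d\ge0$ in $l$ adds to each clock $x$, independently, any amount in $[\,d\,r^-(l,x)/\lambda,\ d\,\lambda\,r^+(l,x)\,]$.
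- An *action* takes a transition whose guard holds and sets its reset clocks to zero.

A *run* is an infinite alternating sequence of delays and actions that starts in the initial state and has infinite total delay.

For $\lambda=1$ this is the usual non-Zeno semantics. A stopped clock does not drift. For an LTL formula $\varphi$, let $\mathit{Good}_\lambda$ be the set of admissible valuations for which the location sequence of every run with drift $\lambda$ satisfies $\varphi$. This set shrinks as $\lambda$ grows.

**Problem Formulation.** The input consists of $M$, $\varphi$ and rationals $1\le\lambda<\mu$, with all numbers in binary. The *synthesis problem* is to compute a *separator*, that is, a set $S$ with
$$\mathit{Good}_\mu\subseteq S\subseteq \mathit{Good}_\lambda .$$
The *gap problem* is to answer yes if $\mathit{Good}_\mu\neq\emptyset$ and no if $\mathit{Good}_\lambda=\emptyset$. In the remaining case either answer is allowed. The *integer gap problem* considers integer valuations only.

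We proceed in three steps. First we describe violations of $\varphi$ by weighted paths in a finite graph. Next we show that finitely many patterns of nested loops suffice for these paths, whatever the valuation. Finally we eliminate the durations and loop counts from each pattern.

We write $\mathit{poly}$ for a fixed polynomial in the size of the input and of the rationals named in a statement. Numbers $a,a'\ge0$ are *within a factor* $\rho$ if $a/\rho\le a'\le\rho a$. Polyhedra may have strict inequalities. We use three standard facts [22, Chapters 7, 10 and 17].

- **(F1)** A non-negative combination of vectors in $\mathbb R^k$ is a non-negative combination of at most $k$ of them.
- **(F2)** A cone in $\mathbb R^k$ defined by inequalities with $s$-bit integer coefficients is generated by integer vectors of bit length polynomial in $k$ and $s$.
- **(F3)** If a system of linear inequalities in $k$ unknowns with $s$-bit integer coefficients has an integer (real) solution, then it has an integer (rational) solution of bit length polynomial in $k$ and $s$. The bound is independent of the number of inequalities.

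## 3 Symbolic Semantics

Take the product of $M$ with a Büchi automaton for $\neg\varphi$ [26]. Following [25], add a clock $x^*$ of rate 1. Give every transition leaving an accepting location a copy that also requires $x^*\ge1$ and resets $x^*$. Then $\varphi$ is violated exactly when the product can take such copies infinitely often. Doing so forces time to diverge.

### 3.1 Timer Graph

List $0$, $1$ and all expressions occurring in $M$. A *cell* is a maximal set of valuations that order the listed expressions in the same way, including ties. Admissibility is constant on each cell. Fix an admissible cell $C$. Let $f_1,\dots,f_m$ be those differences of two listed expressions that are positive on $C$. Then $C$ is defined by linear equations and the inequalities $f_i>0$.

For a clock $x$, let $0=\theta_0<\theta_1<\dots<\theta_k$ consist of zero and the distinct positive values with which $x$ is compared. The *positions* of $x$ are the points $\theta_i$, the open intervals between consecutive points, and $(\theta_k,\infty)$. Positions determine the truth of all guards.

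Each pair $z=(x,i)$ with $1\le i\le k$ is a *timer*, of *length* $\theta_i-\theta_{i-1}$. Let $n$ be the number of timers, and let $z^*$ be the only timer of $x^*$.

**Definition 3.1 (Timer graph).** The vertex set $Q$ consists of the product locations paired with clock positions that satisfy the invariant. There are two kinds of edges.

- An *action edge* follows an enabled transition. It *aborts* $(x,i)$ if it resets $x$ from the position $(\theta_{i-1},\theta_i)$.
- A *delay edge* $e$ keeps the location and chooses for each clock $x$ one of its two rate bounds, $r_x$.
  - If $r_x=0$, the position of $x$ is unchanged.
  - If $r_x>0$ and $x\ge\theta_k$, the new position is $(\theta_k,\infty)$.
  - If $r_x>0$ and $x\in[\theta_{i-1},\theta_i)$, the edge *charges* $z=(x,i)$ with the coefficient $a_{e,z}=r_x/(\theta_i-\theta_{i-1})$. The new position is $(\theta_{i-1},\theta_i)$ or $\theta_i$. In the second case $z$ *expires*.

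All other coefficients are zero. An edge *closes* a timer if it aborts it or makes it expire.

The graph depends only on $C$. Its vertices and edges have polynomial descriptions that can be checked in polynomial time. Each non-zero coefficient is a quotient $f_i/f_j$. We fix such a representation, so that any vector $f\in\mathbb R_{>0}^m$ determines the coefficients.

**Definition 3.2 (Valid paths).** A *timed path* is a sequence of consecutive edges, each with a duration $d\ge0$. Cutting it after every edge that closes $z$ gives the *phases* of $z$. The *load* of a phase is the sum of $d\,a_{e,z}$ over its edges. A phase is *$\alpha$-valid* if its load is at most $\alpha$ and, in case it ends with the expiry of $z$, at least $1/\alpha$.

An infinite timed path is *$\alpha$-valid* if all its phases are, including infinite last phases. It is *accepting* if it starts at the initial vertex and closes $z^*$ infinitely often. We write $V_\alpha$ for the set of vectors $f$ that admit an $\alpha$-valid accepting path.

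Note that $z^*$ is never aborted. The set $V_\alpha$ is invariant under scaling $f$. Moreover, if $f\in V_\alpha$ and $f'$ is coordinatewise within a factor $\rho$ of $f$, then $f'\in V_{\alpha\rho^2}$. We call these two properties *stability*.

**Lemma 3.3.** *Let $v\in C$ and $1\le\alpha<\beta$. If $v\notin \mathit{Good}_\alpha$, then $f(v)\in V_\alpha$. If $f(v)\in V_\alpha$, then $v\notin \mathit{Good}_\beta$.*

### 3.2 Finite Abstraction

The length of a shortest violation is unbounded over $C$. We bound its nesting depth instead.

**Definition 3.4 (Witness).** *Terms* are built from leaves $(e,d)$ by binary concatenation $t\cdot t'$ and by powers $t^N$ with integers $N\ge2$. A term whose edges are consecutive denotes a finite timed path. An *$\alpha$-witness* is a pair of terms $(t_0,t)$ such that $t_0t^\omega$ is an $\alpha$-valid accepting path. Its *height* is the larger height of the two syntax trees.

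**Theorem 3.5.** *Given rationals $1\le\alpha<\beta$, one can compute $H\le \mathit{poly}$ such that every $f\in V_\alpha$ has a $\beta$-witness of height at most $H$.*

The essential point is that $H$ does not depend on $f$. Lemma 3.3 and Theorem 3.5 are proved in Appendix A.

## 4 Parameter Synthesis Algorithm

We first explain how to check a witness without expanding it. The *type* of a finite timed path records its endpoints, the timers it closes, and whether the first closing of each is an expiry. For a timer $z$ that it closes, let $\mathit{in}_z$ be the load up to and including the first closing, and $\mathit{out}_z$ the load after the last closing. The phases in between are *inner*. For any other timer, let $\mathit{tot}_z$ be the total load. These numbers form the *summary* of the path.

For each timer $z$, the summary of a term is computed as follows.

- A leaf $(e,d)$ has $\mathit{in}=d\,a_{e,z}$ and $\mathit{out}=0$ if $e$ closes $z$. Otherwise it has $\mathit{tot}=d\,a_{e,z}$.
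- In $t\cdot t'$, add the last number of $t$ ($\mathit{out}$ or $\mathit{tot}$) to the first number of $t'$ ($\mathit{in}$ or $\mathit{tot}$). If both terms close $z$, the sum is the load of a new inner phase. Otherwise it becomes the corresponding entry of the summary.
- If $t$ closes $z$, then $t^N$ has the same $\mathit{in}$ and $\mathit{out}$, and new inner phases of load $\mathit{out}+\mathit{in}$. Otherwise $\mathit{tot}$ is multiplied by $N$.

Now consider $t_0t^\omega$. If $t$ closes $z$, it suffices to check the first and the inner phases of $t_0\cdot t\cdot t$. Otherwise we need $\mathit{tot}_z(t)=0$, and we check all phases of $t_0$.

The *shape* of a witness is obtained by erasing the numbers $d$ and $N$, remembering only which durations are zero. There are finitely many shapes of height at most $H$. The shape determines whether the path is accepting and whether the required totals vanish. We keep only shapes that pass these tests. For such a shape, $\alpha$-validity is a finite conjunction of conditions
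$$\Sigma\le\alpha\qquad\text{or}\qquad 1/\alpha\le\Sigma\le\alpha .\tag{1}$$
By the rules above, each $\Sigma$ is a sum of at most $J=2^{H+2}$ monomials
$$W_{\ell,z}=a_{e,z}\,d_\ell\prod\nolimits_u N_u .\tag{2}$$
Here $\ell=(e,d_\ell)$ is a leaf of positive duration that charges $z$, and $u$ ranges over the power nodes above $\ell$ whose subterms do not close $z$.

**Algorithm 1.**

1. Choose rationals $\lambda<\alpha<\beta<\mu$. Take $H$ from Theorem 3.5 for the pair $\lambda,\alpha$. Choose an integer $N_0\ge2$ with $\alpha(1+1/N_0)^H\le\beta$.
2. For each admissible cell $C$ and each shape of height at most $H$, consider the valuations $v\in C$ for which (1) holds at $f(v)$ for some *real* numbers $d_\ell>0$ and $N_u\in\{2,\dots,N_0\}\cup[N_0,\infty)$. Compute this set by quantifier elimination over the reals.
3. Return the admissible valuations that lie in none of these sets.

**Theorem 4.1.** *For every PMA, every LTL formula and all rationals $1\le\lambda<\mu$, Algorithm 1 terminates and returns a semialgebraic separator.*

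*Proof.* There are finitely many cells and shapes. If an admissible $v$ is not in $\mathit{Good}_\lambda$, then $f(v)\in V_\lambda$ by Lemma 3.3, and Theorem 3.5 shows that step 2 finds $v$.

Conversely, suppose that step 2 finds $v$. Round every $N_u$ up to an integer. Each monomial changes by a factor of at most $(1+1/N_0)^H$, so we obtain a $\beta$-witness. By Lemma 3.3, $v\notin \mathit{Good}_\mu$. ∎

Emptiness can be tested much more cheaply. After taking logarithms, bounds on the monomials (2) become difference constraints. This limits the magnitudes that need to be considered.

**Theorem 4.2.** *For PMAs and LTL, the gap problem and the integer gap problem are PSPACE-complete. If $\mathit{Good}_\mu$ contains an integer valuation, then $\mathit{Good}_\lambda$ contains one with entries of absolute value at most $2^{2^{\mathit{poly}}}$.*

The proof is in Appendix B.

**Corollary 4.3.** *There is a procedure that, given a PMA, an LTL formula and a rational $\lambda>1$, decides exactly whether $\mathit{Good}_\lambda\ne\emptyset$ if it terminates. For each automaton and formula, it fails to terminate for at most one $\lambda$.*

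*Proof.* Solve the gap problems for $(\lambda,\lambda+\varepsilon)$ and $(\lambda-\varepsilon,\lambda)$ with $\varepsilon$ tending to zero. A yes to the first proves non-emptiness, and a no to the second proves emptiness. One of them eventually occurs unless $\lambda=\sup\{\lambda':\mathit{Good}_{\lambda'}\neq\emptyset\}$. ∎

## 5 Parametric Timed Automata

Without stopwatches, an automaton with drifting clocks cannot distinguish one very large ratio from another.

**Lemma 5.1.** *Let $M$ be a PTA, let $\alpha\ge1$ and $0<\delta\le1$ be rational, and put $\rho=1+\delta$. One can compute $K\le2^{\mathit{poly}}$ with the following property. Let $v,v'\in C$ give the timers the lengths $g_1\le\dots\le g_n$ and $g'_1\le\dots\le g'_n$ in a common numbering. Suppose that for every $j<n$ the ratios $g_{j+1}/g_j$ and $g'_{j+1}/g'_j$ are within a factor $\rho$ or are both at least $K$. Then $f(v)\in V_\alpha$ implies $f(v')\in V_{\alpha\rho^n}$.*

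**Theorem 5.2.** *Let $M$ be a PTA, $\varphi$ an LTL formula, and $1\le\lambda<\mu$ rational.*

1. *There is a separator that is a union of at most $2^{\mathit{poly}}$ polyhedra, which can be listed using polynomial space.*
2. *If $\mathit{Good}_\mu$ contains an integer valuation, then $\mathit{Good}_\lambda$ contains one with entries of absolute value at most $2^{\mathit{poly}}$.*
3. *If $\mathit{Good}_\mu\ne\emptyset$, then $\mathit{Good}_\lambda$ contains a rational valuation of polynomial bit length.*

Both proofs are in Appendix C. With $\lambda=1$, part 2 gives a meaning to a negative answer of bounded integer synthesis. If no integer valuation within the computed bounds is correct, then no integer valuation at all tolerates drift $\mu$.

## 6 Limits of the Approach

**Theorem 6.1.**

1. *There is a stopwatch automaton with a safety property for which no separator is a finite union of polyhedra, whatever $\lambda<\mu$ are. For stopwatch automata, a doubly exponential bound in Theorem 4.2 is necessary.*
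2. *For PTAs it is undecidable whether $\mathit{Good}_\lambda\neq\emptyset$ for some $\lambda>1$. For every fixed rational $\lambda\ge1$ it is also undecidable whether $\mathit{Good}_\lambda\neq\emptyset$.*
3. *Allow the rates $0$, $1$ and $-1$, where $-1$ under drift $\lambda$ ranges over $[-\lambda,-1/\lambda]$. Then the gap problem is undecidable for all fixed $1\le\lambda<\mu$, even without parameters.*

The proof is in Appendix D.

## 7 Conclusion and Future Work

For automata with diagonal-free guards and non-negative rates, LTL synthesis over unbounded real parameters can be solved up to any prescribed gap in the drift. The associated promise problem is PSPACE-complete. For PTAs, exponential bounds suffice for integer synthesis to find a correct valuation whenever a drift-tolerant one exists.

We have not implemented the algorithms, and enumerating shapes is not practical. It would be useful to turn Lemma 5.1 into an extrapolation for parametric zones. Diagonal guards, deadlock freedom and timed games are not covered by our results.

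## A Proof of Theorem 3.5

### A.1 Correctness of the Timer Graph

*Proof of Lemma 3.3.* Take a violating run with drift $\alpha$ and lift it to the product. In each delay, the rate of a clock is a factor in $[1/\alpha,\alpha]$ times a number between its rate bounds. The vector of these numbers is a convex combination of vectors of rate bounds. Split the delay according to this combination, split it further whenever a clock reaches some $\theta_i$, and drop empty pieces. Clocks are monotone during the delay, so the invariant holds throughout.

This gives an accepting timed path. In a phase of $z=(x,i)$, divide the increase of $x$ along the edges charging $z$ by the length of $z$. The result is at most 1, and equals 1 on expiry. It is within a factor $\alpha$ of the load, so the path is $\alpha$-valid.

Conversely, take an $\alpha$-valid accepting path. Increase all durations by positive amounts whose sum is so small that every load stays below $\beta$. On an edge charging $z=(x,i)$, run $x$ at the rate $r_x/w$ if the current phase has load $w$ and ends in expiry. Otherwise run it at the rate $r_x/\beta$. On the remaining delay edges run it at the rate $r_x$.

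These rates respect drift $\beta$. All charges are positive, so after each edge charging $z$ the clock lies in $(\theta_{i-1},\theta_i)$, except on expiry, when it equals $\theta_i$. The clocks therefore have the prescribed positions at all vertices. Since $z^*$ expires infinitely often, $x^*$ is reset infinitely often. Merging consecutive delays gives a violating run. ∎

### A.2 Paths of Bounded Height

Let $0<\delta\le1$ and $\rho=1+\delta$. We repeatedly use
$$\alpha+\frac{\delta}{2\alpha}\le\alpha\rho\qquad\text{and}\qquad\frac1\alpha-\frac{\delta}{2\alpha}\ge\frac1{\alpha\rho}.\tag{3}$$
A finite timed path is *$\alpha$-valid* if its inner phases are. One finite path *$\kappa$-imitates* another if they have the same type and their summaries are entrywise within a factor $\kappa$.

**Lemma A.1.** *In an $\alpha$-valid finite or infinite concatenation of finite paths, replace each factor by an $\alpha\kappa$-valid path that $\kappa$-imitates it. The result is $\alpha\kappa$-valid. In the finite case it $\kappa$-imitates the original. In the infinite case acceptance is preserved.*

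*Proof.* If a phase is not inner to a factor, its load is a sum of summary entries of factors. The types determine which entries occur and how the phase ends. The same holds for the summary of the whole path. Acceptance depends only on the types. ∎

**Lemma A.2.** *Put $B=\lceil|Q|(2\alpha^2/\delta+1)^n\rceil$. There is $H_0=O(\log(Bn/\delta))$ such that, for any $f$, every non-empty $\alpha$-valid finite path closing at most $k$ timers is $\rho^{k+1}$-imitated by an $\alpha\rho^{k+1}$-valid term of height at most $(k+1)H_0$.*

*Proof.* We use induction on $k$. Let $Y$ be the set of timers closed by the path $\pi$. From the left, cut $\pi=\sigma_1\cdots\sigma_s\tau$ into shortest non-empty *blocks* $\sigma_i$ that close all of $Y$, and a remainder $\tau$. If $Y=\emptyset$, the blocks are single edges and $\tau$ is empty. Otherwise $\tau$ closes fewer than $k$ timers, and so does every block without its last edge. If $s\le2$, we go directly to the last step below.

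*Rearranging blocks.* For $i<s$, the *colour* of $\sigma_i$ consists of its last vertex and the integers $\lfloor 2\alpha\,\mathit{out}_z(\sigma_i)/\delta\rfloor$ for $z\in Y$. Each $\mathit{out}_z(\sigma_i)$ is part of the load of an inner phase of $\pi$, and so is at most $\alpha$. Hence there are at most $B$ colours.

For $1<i<s$, regard $\sigma_i$ as an arc from the colour of $\sigma_{i-1}$ to its own colour. Then $\sigma_2\cdots\sigma_{s-1}$ is a walk. Replace it by any walk over these arcs with the same endpoints. The new path has the type of $\pi$ and the same values $\mathit{in}_z$ and $\mathit{out}_z$.

It is also $\alpha\rho$-valid. Every block closes all of $Y$, so the only new inner phases cross a single boundary. This boundary leads from a block $\sigma_j$ with the colour of $\sigma_{i-1}$ into $\sigma_i$. The load of such a phase is $\mathit{out}_z(\sigma_j)+\mathit{in}_z(\sigma_i)$. It differs by less than $\delta/(2\alpha)$ from the load of an inner phase of $\pi$ with the same ending, so (3) applies.

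*Choosing the walk.* Cut the original walk at the first visit to each colour. From each piece remove cycles of length at most $B$ until fewer than $B$ arcs remain. This leaves a *skeleton* of length at most $B^2$ that still visits all colours of the original walk.

Each removed cycle has a vector of totals $(\mathit{tot}_z)_{z\notin Y}$. Let $T$ be the sum of these vectors. Call a cycle *heavy* if its total for some $z$ exceeds $\delta T_z/(2n)$, and *light* otherwise. There are at most $2n^2/\delta$ heavy cycles.

By (F1), the sum of the light vectors is a non-negative combination of at most $n$ of them. Round the coefficients down. This loses at most $\delta T_z/2$ in each coordinate. Insert into the skeleton every heavy cycle once, and the selected light cycles with the rounded multiplicities. Since $1-\delta/2\ge1/\rho$, the resulting path $\rho$-imitates $\pi$.

*Building the term.* The path is now a concatenation of at most $B^2+2n^2/\delta+n+3$ factors. Each is $\tau$, a product of at most $B$ blocks, or a power of such a product. With balanced concatenations, it is a term of height $O(\log(Bn/\delta))$ over single edges and $\alpha$-valid paths closing fewer than $k$ timers. The latter do not occur if $Y=\emptyset$. Replace them using the induction hypothesis, and apply Lemma A.1 with $\kappa=\rho^k$. ∎

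*Proof of Theorem 3.5.* Choose $\delta$ of polynomial bit length with $\alpha\rho^{n+2}\le\beta$. Take an $\alpha$-valid accepting path, and let $Y\ni z^*$ be the set of timers that it closes infinitely often.

Every other timer has a last phase of finite load. Therefore the edges charging timers outside $Y$ have finite total duration. Choose a suffix that closes no timer outside $Y$, and in which these edges contribute less than $\delta/(4\alpha)$ in total to each timer. Set their durations to zero in that suffix.

Cut the suffix into blocks $\sigma_1,\sigma_2,\dots$ that each close all of $Y$. The values $\mathit{out}_z(\sigma_i)$ lie in $[0,\alpha]$. Hence some $\sigma_i$ and $\sigma_j$ with $i<j$ end at the same vertex and have values $\mathit{out}_z$ differing by less than $\delta/(4\alpha)$ for all $z\in Y$.

Let $\pi_0$ be the path up to and including $\sigma_i$, and let $\pi=\sigma_{i+1}\cdots\sigma_j$. The path $\pi$ gives no load to timers outside $Y$. By (3), $\pi_0\pi^\omega$ is $\alpha\rho$-valid, and it is accepting. Apply Lemma A.2 to $\pi_0$ and $\pi$, and then Lemma A.1. We obtain an $\alpha\rho^{n+2}$-witness. Its height is polynomial because $\log B$ is. ∎

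## B Proof of Theorem 4.2

A *$b$-float* is a number $\xi\,2^k$ with an integer *exponent* $k$ and a *mantissa* $\xi\in[1,2)$ that is a multiple of $2^{-b}$. Rounding a positive number down to a $b$-float changes it by a factor of at most $1+2^{-b}$, and keeps integers integral. Exponents are written in binary.

Two vectors of floats are *$D$-equivalent* if they have the same mantissas, and every affine form with integer coefficients in $[-D,D]$ has the same sign on their vectors of exponents.

**Lemma B.1.** *Given rationals $1\le\alpha<\beta$, one can compute $D\le2^{\mathit{poly}}$ with the following property. Let $g\in V_\alpha$ be a vector of floats, and let $g'$ be $D$-equivalent to $g$, with exponents $k'_i$. Then $g'$ has a $\beta$-witness of polynomial height. Its non-zero numbers are floats of polynomial precision with exponents of absolute value at most $D(1+\max_i|k'_i|)$.*

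*Proof.* Fix $\alpha<\alpha_1<\alpha_2<\beta$. Theorem 3.5 gives an $\alpha_1$-witness for $g$ of height at most $H$. Round its numbers $d_\ell$ and $N_u$ down to $b$-floats. Each monomial changes by a factor of at most $(1+2^{-b})^{H+1}$, so for a polynomial $b\ge1$ we obtain an $\alpha_2$-witness. Choose $\varepsilon>0$ of polynomial bit length with $\alpha_2+J\varepsilon\le\beta$ and $1/\alpha_2-J\varepsilon\ge1/\beta$.

Write $k_i$, $k_\ell$ and $k_u$ for the exponents of $g_i$, $d_\ell$ and $N_u$. A monomial (2) with $a_{e,z}=g_i/g_j$ equals $\xi_W2^{k_W}$, where
$$k_W=k_i-k_j+k_\ell+\sum\nolimits_u k_u$$
and $\xi_W\in(1/2,\,2^{H+2})$ depends only on mantissas. Choose a polynomially bounded integer $c\ge b$ with $2^{H+2-c}\le\varepsilon$ and $2^{c-1}\ge\beta$. Every monomial in (1) is at most $\beta$, so $k_W\le c$.

Keep all mantissas, and treat the $k_\ell$ and $k_u$ as unknowns subject to these conditions:

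- if $k_W\ge-c$ in the given witness, then $k_W$ keeps its value;
- otherwise $k_W\le-c$;
- each $k_u$ is at least the minimum of $b$ and its old value.

The last condition keeps $N_u$ an integer that is at least 2. By the first two, each monomial is unchanged or is at most $\varepsilon$ both before and after. Each sum in (1) thus changes by at most $J\varepsilon$. So any integer solution, with $k'$ in place of the exponents of $g$, gives a $\beta$-witness for $g'$.

We now change variables. For each power node or leaf $u$ that carries an exponent, let $h_u$ be the sum of the exponents at $u$ and at its ancestors. Add $h_\top=0$. The power nodes in (2) are the lowest ones above $\ell$. Hence
$$k_W=k_i-k_j+h_\ell-h_{u'},$$
where $u'$ is the lowest power node above $\ell$ that closes $z$, or $\top$ if there is none. Each $k_u$ is also a difference of two new variables.

Our conditions are therefore difference constraints in at most $J+1$ variables. Their right-hand sides have the form $c_0$ or $c_0\pm(k_i-k_j)$ with $|c_0|\le c$. Such a system is solvable exactly when no simple cycle of its constraint graph has negative weight. Each cycle weight is an affine form in the $k_i$ with coefficients of absolute value at most $(J+1)c$.

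Put $D=4(J+1)c$. The system is solvable for $g$, and hence for $g'$. Shortest-path distances, shifted so that $h_\top=0$, give an integer solution with $|h_u|\le(J+1)(c+2\max_i|k'_i|)$. The bound on the exponents follows. ∎

**Lemma B.2.** *There is a polynomial-space test that, given a cell, rationals $1\le\alpha<\beta$ and a vector $g$ of floats, accepts if $g\in V_\alpha$ and rejects if $g\notin V_\beta$.*

*Proof.* Fix $\alpha<\alpha_1<\alpha_2<\beta$. If $g\in V_\alpha$, then Lemma B.1 with $g'=g$ gives an $\alpha_1$-witness of polynomial height $H$, all of whose numbers have polynomial descriptions.

Guess such a pair of terms in depth-first order. Compute types and summaries by the rules of Section 4, rounding after each operation. This needs a stack of depth $O(H)$ with entries of polynomial size. Accept if the path is accepting, the required totals are zero, and all computed loads satisfy the bounds for $\alpha_2$.

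No subtraction occurs. Thus zeros are computed exactly, and with precision $b$ all other loads are computed within a factor $(1+2^{-b})^{O(H)}$. A polynomial $b$ makes this factor smaller than both $\alpha_2/\alpha_1$ and $\beta/\alpha_2$. Then the $\alpha_1$-witness above is accepted, and every accepted guess is a $\beta$-witness. Savitch's theorem removes the nondeterminism. ∎

It remains to bound the valuations. Extend each $f_i$ to the linear form $\hat f_i$ with $\hat f_i(v,1)=f_i(v)$. One of the $f_i$ is the constant 1, and its extension is the last coordinate. Let $\hat C$ be the cone defined by the homogenised equations of $C$ and by $\hat f_i\ge0$ for all $i$.

Call $v\in C$ *short* if $(v,1)$ is a positive multiple of a sum $\sum_jc_jw_j$ with a description of polynomial length, where the $w_j\in\hat C$ are integer vectors and the $c_j$ are floats. Call it *integer-short* if, in addition, the $c_j$ are integers and the sum has last coordinate 1.

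**Lemma B.3.** *Let $1\le\lambda<\mu$. If $v\in C\cap \mathit{Good}_\mu$, then $C\cap \mathit{Good}_\lambda$ contains a short valuation. It contains an integer-short valuation if $v$ is integral.*

*Proof.* By (F1) and (F2), $(v,1)=\sum_jc_jw_j$ with at most $|P|+1$ integer vectors $w_j\in\hat C$ of polynomial bit length and real $c_j>0$. If $v$ is integral, replace each $c_j$ by its integer part. Add the remainder, an integer vector of polynomial bit length in $\hat C$, as one more $w_j$ with coefficient 1. Drop zero coefficients.

Fix $\lambda<\alpha<\beta<\beta'<\mu$ and a sufficiently large polynomial $b$. Take $D$ from Lemma B.1 for $\alpha,\beta$. Enlarge it so that $D\ge b\ge2$ and $(|P|+2)\,2^{1-D}\hat f_i(w_j)\le2^{-b}$ for all $i,j$.

Round $(f(v),c)$ down to a vector $(g,\tilde c)$ of $b$-floats. Being $D$-equivalent to this vector is a system of linear conditions on polynomially many integer exponents. By (F3), there is a $D$-equivalent vector $(g',c')$ whose exponents have polynomial bit length. Put $w'=\sum_jc'_jw_j$.

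For each $i$, the sum $\sum_j\hat f_i(w_j)\,\tilde c_j/g_i$ is within a factor $1+2^{-b}$ of 1. In a non-zero summand, $\hat f_i(w_j)\ge1$, so the exponent of $\tilde c_j$ exceeds that of $g_i$ by at most 2. Equivalence either preserves this difference or keeps it below $-D$. Passing to $(g',c')$ therefore changes the sum by at most $2^{-b}$, and
$$\hat f_i(w')=g'_i\,\bigl(1+O(2^{-b})\bigr)>0 .$$
Hence $w'$ is a positive multiple of $(v',1)$ for a short $v'\in C$.

In the integer case each exponent of $\tilde c$ is unchanged or stays above $D\ge b$, so the $c'_j$ are integers. Exactly one $w_j$ has a non-zero last coordinate. That coordinate and its coefficient both equal 1, and the coefficient is unchanged. Thus $v'$ is integer-short.

Finally, Lemma 3.3, stability and Lemma B.1 give
$$v'\notin \mathit{Good}_\lambda\ \Rightarrow\ g'\in V_\alpha\ \Rightarrow\ g\in V_\beta\ \Rightarrow\ f(v)\in V_{\beta'}\ \Rightarrow\ v\notin \mathit{Good}_\mu .$$
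So $v'\in \mathit{Good}_\lambda$. ∎

*Proof of Theorem 4.2.* Integer-short valuations have entries of absolute value at most $2^{2^{\mathit{poly}}}$, so Lemma B.3 gives the bound.

For the algorithm, fix $\lambda<\alpha<\beta<\beta'<\lambda'<\mu$. Enumerate the admissible cells and the descriptions of their short (or integer-short) valuations $v'$, with the length bound of Lemma B.3 for the pair $\lambda',\mu$. A sum $\sum_jc_jw_j$ describes a point of $C$ exactly when each $\hat f_i$ is positive on some $w_j$.

Up to a common factor, each $f_i(v')$ is the sum $\sum_jc_j\hat f_i(w_j)$ of non-negative terms. We can therefore approximate these sums in polynomial time by a vector $g$ of floats, so closely that stability gives
$$f(v')\in V_\lambda\Rightarrow g\in V_\alpha,\qquad g\in V_\beta\Rightarrow f(v')\in V_{\beta'} .$$
Answer yes if the test of Lemma B.2 rejects some such $g$, and no otherwise.

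If $\mathit{Good}_\mu$ contains a valuation of the required kind, then some enumerated $v'$ lies in $\mathit{Good}_{\lambda'}$. For it, $f(v')\notin V_{\beta'}$, so the test rejects. Conversely, rejection implies $f(v')\notin V_\lambda$, and hence $v'\in \mathit{Good}_\lambda$. The computation uses polynomial space.

Without clocks and parameters, both gap problems are LTL model checking of finite graphs, which is PSPACE-hard [23]. ∎

## C Proof of Theorem 5.2

*Proof of Lemma 5.1.* Put $h=4\alpha/\delta$ and $R=\lceil2|Q|(2\alpha h+2)^n\rceil$. Let $K$ be the least power of two that is at least $2R/\delta$.

Take an $\alpha$-valid accepting path for $v$, and give its action edges duration zero. Its total duration is infinite. Call a timer $(x,i)$ *active* while $x$ traverses $(\theta_{i-1},\theta_i)$. In a PTA, every delay edge charges all active timers. So the load of a phase of timer $j$ is the duration of its active period divided by $g_j$.

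*Frames.* Let $u_j$ be the integer power of two for which $h_j=g_j/u_j$ lies in $[h,2h)$. Then $N_j=u_{j+1}/u_j$ is a positive integer.

A delay edge can be split in two at a vertex where every clock lies in the open interval that it traverses. We may thus assume that every positive multiple of $u_1$ is the end time of an edge of positive duration. After that edge insert the marks $\sharp_1,\dots,\sharp_j$, where $j$ is the largest index such that the time is a multiple of $u_j$.

A *1-frame* consists of the edges between consecutive insertion points, followed by $\sharp_1$. A *$(j+1)$-frame* consists of $N_j$ consecutive $j$-frames followed by $\sharp_{j+1}$. The path is a sequence of $n$-frames. We use the following observation.

$(*)$ If all $j$-frames last between $U$ and $U'$, then an active period containing $c$ marks $\sharp_j$ lasts between $(c-1)U$ and $(c+1)U'$.

*The monitor.* Consider a deterministic finite automaton that reads edges and marks. It stores

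- the current vertex, which determines the active timers,
- for each timer $j$, the number $c_j$ of marks $\sharp_j$ in its current active period, or 0 if it is inactive, and
- a bit telling whether $z^*$ has expired since the last $\sharp_n$.

It blocks if an edge does not start at the current vertex, if some $c_j$ would exceed $\alpha h_j+1$, or if timer $j$ expires with $c_j<h_j/\alpha-1$. By $(*)$ it does not block on our path. It has at most $R$ states, however large the $N_j$ are.

*Pumping.* Put $q_j=g_{j+1}/g_j$, $q'_j=g'_{j+1}/g'_j$ and $N'_j=N_jq'_j/q_j$. For $j=1,\dots,n-1$ in turn, we arrange that the number of $j$-frames in every $(j+1)$-frame is within a factor $\rho$ of $N'_j$.

If $q_j$ and $q'_j$ are within a factor $\rho$, this already holds. Otherwise both are at least $K$. Since $N_j>q_j/2$, both $N_j$ and $N'_j$ then exceed $R/\delta\ge R$. Any $R$ consecutive $j$-frames contain a non-empty group of consecutive frames on which the monitor returns to the same state.

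In each $(j+1)$-frame, repeat such a group until there are at least $N'_j$ frames. Then delete such groups, each of at most $R$ frames, while there are at least $N'_j+R$. The final number lies in $[N'_j,N'_j+R)\subseteq[N'_j,\rho N'_j]$.

These changes preserve the state of the monitor at the start of each $(j+1)$-frame and just before its last mark. The monitor therefore never blocks on the new path, and its bit before each $\sharp_n$ is unchanged. So the new path is accepting.

*Loads.* Put $\kappa_j=g'_j/g_j$, and multiply all durations by $\kappa_1$. We have $N'_j\kappa_ju_j=\kappa_{j+1}u_{j+1}$. By induction, the duration of every $j$-frame is within a factor $\rho^{j-1}$ of $\kappa_ju_j=g'_j/h_j$.

By $(*)$ and the checks of the monitor, every load of timer $j$ under $v'$ is at most $(\alpha+2/h_j)\rho^{n-1}$. On expiry it is at least $(1/\alpha-2/h_j)\rho^{1-n}$. Since $2/h_j\le\delta/(2\alpha)$, the inequalities (3) show that the path is $\alpha\rho^n$-valid. ∎

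*Proof of Theorem 5.2.* Choose $\delta=2^{-b}$ with polynomial $b$ and $\lambda\rho^n<\mu$. Take $K$ from Lemma 5.1 for $\alpha=\lambda$. Split each cell according to the order of the timer lengths, breaking ties in a fixed way. Split further according to the interval that contains each ratio $g_{j+1}/g_j$. The intervals are $[K,\infty)$ and the half-open intervals between consecutive $b$-floats in $[1,K]$.

Lengths are affine in the valuation. So we obtain at most $2^{\mathit{poly}}$ polyhedra, each with a polynomial description. By Lemmas 3.3 and 5.1, a polyhedron that meets $\mathit{Good}_\mu$ is contained in $\mathit{Good}_\lambda$. Parts 2 and 3 now follow from (F3).

For part 1, fix $\lambda<\lambda'<\mu'<\mu$. Take the common refinement of the partitions for $(\lambda,\lambda')$ and $(\mu',\mu)$. In each non-empty polyhedron choose a rational point of polynomial bit length. Substitute it into $M$, clear denominators by rescaling time, and solve the gap problem for $(\lambda',\mu')$ by Theorem 4.2. Output the polyhedron if the answer is yes.

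If the polyhedron meets $\mathit{Good}_\mu$, the chosen point lies in $\mathit{Good}_{\mu'}$, so the polyhedron is output. If it is output, the point lies in $\mathit{Good}_{\lambda'}$, so the polyhedron is contained in $\mathit{Good}_\lambda$. ∎

## D Proof of Theorem 6.1

A *sink* is a location with no invariant whose only transition is an unguarded self-loop. Transitions said to occur at a given clock value are forced by invariants. Parts 2 and 3 reduce from the halting problem for deterministic two-counter machines. We assume that the counters start at zero and that a zero counter is never decremented.

### D.1 Stopwatches

Take parameters $p,q$, clocks $x,y$ and a stopwatch $s$. The automaton alternates between two locations. It leaves the first at $x=1$ and the second at $x=p$, resetting $x$ each time. The stopwatch runs only in the first. From both locations, the guard $y\ge q\wedge s\le p$ leads to a sink *error*. The property is $\mathbf G\,\neg\mathit{error}$.

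Let $p\ge1$. Without drift, after $\lfloor p\rfloor$ rounds we have $s\le p$ and $y=\lfloor p\rfloor(p+1)$. So membership in $\mathit{Good}_1$ requires $q>p^2-1$, and $q>p^2$ if $p$ is an integer.

With drift $\mu$, a complete round adds at least $\mu^{-2}$ to $s$, and any round adds at most $\mu^2(p+1)$ to $y$. While $s\le p$ we thus have $y\le(\mu^2p+1)\mu^2(p+1)\le4\mu^4p^2$. So $q>4\mu^4p^2$ implies membership in $\mathit{Good}_\mu$.

For every separator $S$, the function $p\mapsto\inf\{q:(p,q)\in S\}$ therefore grows quadratically. For a finite union of polyhedra it would be eventually affine.

Now take $k$ copies with the parameter pairs $(2,p_1),(p_1,p_2),\dots,(p_{k-1},p_k)$. An initial transition chooses one copy and resets all clocks. Then $\mathit{Good}_\mu$ contains integer valuations, but every integer valuation in $\mathit{Good}_1$ has $p_k>2^{2^k}$. ∎

### D.2 Removing the Gap

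We use the usual encoding of counters by clock offsets [2, 5], with margins. The PTA has clocks $y,x_1,x_2$, parameters $p,q$ and sinks *halt* and *fail*. The property is $\mathbf F\,\mathit{halt}$. Initially, the guards $q\le y\le0$ and $p-q\le y\le0$ lead to *fail*, so we may assume $0<q<p$. A third initial transition resets all clocks and starts the simulation.

The simulation proceeds in rounds. Each round ends at $y=p$ with a reset of $y$. In the first round, each $x_i$ is reset once, at $x_i=q$. Each later round executes one instruction. If the instruction changes counter $i$ by $a_i\in\{-1,0,1\}$, then $x_i$ is reset once in that round, at $x_i=p+2a_iq$.

At each reset of $x_i$ the control records whether $y<2q$, and treats the outcome as the zero test for counter $i$. If a round ends before both resets, the automaton enters *fail*. Otherwise it continues with the next instruction, or enters *halt* if the machine halts.

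Without drift, $x_i$ is reset at $y=(2c_i+1)q$, where $c_i$ is the new counter value, unless the round ends first. If the machine does not halt, every valuation therefore has a run that simulates forever or enters *fail*. So $\mathit{Good}_1=\emptyset$.

Suppose that the machine halts within $T$ rounds. Take $q=1$ and $p=2T+2$. Without drift, every reset of $x_i$ is at distance at least 1 from the round boundaries and from the instants with $y=2$. With drift $\lambda$, and as long as the simulation is faithful, each of these events moves by at most $(\lambda-1)Tp$. If this is below $1/2$, then by induction on the rounds all resets occur in time and all tests are correct. So every run reaches *halt*. This proves the first claim, and the second for $\lambda=1$.

For fixed $\lambda>1$, we double the clocks, in the manner of [15]. Replace each clock $x$ by two clocks $x'$ and $x''$ that are reset together. Replace $x\ge E$ by $x'\ge\lambda E$ and $x\le E$ by $x''\le E/\lambda$, and likewise for strict constraints. Clear denominators by rescaling time.

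At time $t$ after the last reset we have $x'\le\lambda t$ and $x''\ge t/\lambda$, and both equalities can be maintained throughout a run. So the new PTA with drift $\lambda$ has exactly the location sequences of the old one without drift. ∎

### D.3 Negative Rates

It suffices to treat $\lambda=1$ and an arbitrary $\mu$. Variables not mentioned in an operation are stopped, and auxiliary variables are reset before use.

To *move* $x$ into some other variables, decrease $x$ to zero while they increase. Each of them gains the old value of $x$, within a factor $\mu^2$. This gives three further operations.

- To *copy* $x$, move it into two variables and move one of them back.
- To *compare* two variables, copy them and see which copy reaches zero first when both decrease.
- To *amplify* $y$, move it into $\lceil2\mu^4\rceil$ variables and move each of them back. This multiplies $y$ by a factor between 2 and a constant.

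The operation $\mathrm{Exp}(x)$ first raises an auxiliary variable $y$ to 1. It then repeats two steps until $x=0$: it decreases $x$ until an auxiliary clock shows 1 or $x=0$, and it amplifies $y$. Finally it moves $y$ into $x$. The number of repetitions lies between $x/\mu^2$ and $\mu^2x+1$.

Hence there is a constant $c\ge2$, depending only on $\mu$, with two properties. For large $x$, the result of $\mathrm{Exp}(x)$ lies between $\mathit{lo}(x)=2^{x/c}$ and $\mathit{hi}(x)=2^{cx}$. A comparison is correct whenever one value is at least $c$ times the other. We choose $c$ so that both properties survive up to two preceding copies of each argument.

Fix a large integer $x_0$. Say that a value is at *level* $j$ if it lies in $[\mathit{lo}^j(x_0),\mathit{hi}^j(x_0)]$, where superscripts denote iteration. We claim that
$$c^3\,\mathit{hi}^j(x_0)\le \mathit{lo}^{j+1}(x_0)\qquad\text{for all }j .$$
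For $j=0$ this holds because $x_0$ is large. For the induction step, $c^3a\le b$ and $b\ge x_0$ imply $c^3\,\mathit{hi}(a)\le c^3\,2^{b/c^2}\le \mathit{lo}(b)$. So values at different levels are compared correctly, and $\mathrm{Exp}$ raises the level by one.

Start three variables $w,x_1,x_2$ at $x_0$, and apply $\mathrm{Exp}$ to $w$. After $t$ machine steps with counter values $c_1,c_2$, we keep $w$ at level $4t+1$ and $x_i$ at level $4t+2c_i$. Then $c_i=0$ exactly when $x_i$ compares as smaller than $w$. A step makes both comparisons. It then applies $\mathrm{Exp}$ four times to $w$ and $4+2a_i$ times to $x_i$, where $a_i$ is the change of counter $i$. If the machine halts, the automaton enters the sink *halt*.

Every run with drift $\mu$ simulates the machine faithfully, and a run without drift exists. Thus $\mathbf F\,\mathit{halt}$ holds under drift $\mu$ if the machine halts, and fails without drift if it does not. ∎
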